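# Coded Data Rebalancing for Decentralized Databases with Locally Known Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized distributed database, each data segment is stored on $r$ of the $K$ nodes, chosen independently and uniformly at random. When a node is removed, coded transmissions can restore the replication factor with load $1/(r-1)$, provided that the nodes know where all the replicas are. We ask what the load is when each survivor knows only its own storage and the list of lost segments, and every broadcast bit is counted. Suppose that segments have $B$ bits and that their new holders are drawn by shared randomness. We show that the optimal number of bits per lost segment, over all zero-error interactive schemes, is
$$(1+o(1))\min_{1\le g\le r-1}\left(g\log K+\frac Bg\right).$$
Here the number of segments tends to infinity first, and then $K\to\infty$ with $\log r=o(\log K)$ and $\log r=o(B)$. If $B/\log K\to\infty$, the formula also holds for schemes that choose the new holders. For fixed $r$ and either way of selecting new holders, the optimal load tends to $1/(r-1)$ if and only if $B/\log K\to\infty$, and it is $\Theta(\log K)$ for one-bit segments.

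## I. Introduction

A replication-based database that loses a node must make a new copy of every segment the node held. Krishnan, Lalitha and Natarajan [1] showed that coding over a broadcast link reduces the traffic of this *rebalancing* operation by a factor of $r-1$, and that no larger reduction is possible. Their placement is designed centrally. Sushena Sree and Krishnan [2] obtained the same load for *decentralized* databases, in which each segment is placed at random and no coordinator is needed.

A designed placement can be known to everyone in advance. A random placement is different, since a node sees which segments it receives but not where the other replicas go. The scheme in [2] needs this information, because it sorts the bits of the removed node by their full sets of holders. The communication needed to learn these sets is not part of the load in [2], and segments are taken there to be single bits.

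In this paper we count that communication. Each survivor starts with its own storage and the list of lost segments, and all further information must cross the bus. The segment length $B$ then determines how much coding is worthwhile. Locating one replica costs about $\log K$ bits, and locating $g$ replicas of each lost segment permits a coding gain of $g$. This gives a scheme that uses about $g\log K+B/g$ bits per lost segment.

Our main result is a matching converse. It covers nonlinear and interactive schemes, including those that mix placement information with data or never disclose the placement publicly. It holds as $K\to\infty$, with $\log r=o(\log K)$ and $\log r=o(B)$, for the target database of [2]. When $B/\log K\to\infty$ it holds for every choice of new holders. In the latter regime the load is at least $(2-o(1))\sqrt{(\log K)/B}$, however many replicas are available within the stated range. For fixed $r$, a second converse treats all $B=O(\log K)$. It shows that the load then stays bounded away from $1/(r-1)$, and that it grows as $\log K$ when $B=1$.

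Section II describes the model. Section III gives the scheme and states its optimality. Section IV treats short segments. The converses are proved in the appendices.

*Related work:* Rebalancing has also been studied for cyclic placements [3]. The converses in [1], [2] use the induction of Li *et al.* [4], which was extended to general data exchange in [5]. These bounds treat the placement as known, and for our problem they give only $B/(r-1)$ bits per lost segment. Our Lemma 3 is a version of this induction with a boundary term.

Decentralized coded caching [6] also uses a random placement that is known at delivery time. Shanmugam *et al.* [7] use only some of the cached copies of each packet in order to reduce the file size. In blind index coding [8], the sender knows only how much side information the receivers have. Our nodes start out similarly uninformed but may pay to learn more. A price of $\log K$ bits for identifying one of $K$ players appears in the set disjointness bound of Braverman and Oshman [9].

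The coupling in Appendix B is taken from the proof by Mossel, Niles-Weed, Sun and Zadik [10] of the spread lemma of Alweiss, Lovett, Wu and Zhang [11]. We apply it to all nodes at once, conditionally on the transcript. We are not aware of an earlier characterization of the joint cost of discovering a placement and coding over it.

*Notations and Terminology:* Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $h_b$ for binary entropy and $\mathrm{kl}(q\|\theta)$ for binary relative entropy. For a set of indices $S$, $W_S=(W_i)_{i\in S}$. Throughout,
$$V=[K-1],\qquad N=K-1,\qquad m=r-1,\qquad p=m/N,\qquad \ell=\log K .$$

## II. System Model

A file consists of $F$ independent segments $W_1,\dots,W_F$, each uniform on $\{0,1\}^B$. Let $2\le r\le K-1$. As in [2, Lemma 1], each segment is stored on a uniformly random $r$-subset of $[K]$, independently of the other segments and of the data. The nodes share a noiseless bus. The placement is truly random, and is not generated from a seed known to the nodes.

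### A. Node Removal with Local Knowledge

Node $K$ is removed, and the segments it stored are called *lost*. Their expected number is $rF/K$. Each survivor knows the indices and contents of its own segments. All survivors are also given the list of lost indices, and unlimited shared randomness that is independent of the data and the placement.

**Definition 1 (Rebalancing scheme).** A scheme broadcasts a sequence of bits, called the *transcript*. The public information and the earlier bits determine whether the scheme has ended and, if not, which survivor sends the next bit. That bit may also depend on the storage of its sender. At the end, each survivor computes the indices and contents of its new segments from the transcript, the public information and its own storage. No errors are allowed.

As in the converse of [2], every lost segment acquires exactly one new holder and nothing else moves. We consider two ways of selecting it.

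**Definition 2 (Targets).**

1. For the *prescribed target*, the shared randomness supplies an independent uniform ordering of $V$ for each lost segment. The new holder is the first node in this ordering that does not already store the segment.
2. For a *free target*, the scheme may select the new holders as any function of the placement and the shared randomness.

The prescribed target has the same distribution as the target in [2].

### B. Communication Load

The *optimal cost* is
$$C=\limsup_{F\to\infty}\ \inf_{\text{schemes}}\frac{\mathbb E(\text{length of the transcript})}{rF/K}.$$
We write $C_{\rm pre}$ and $C_{\rm free}$ for the two kinds of target, so that $C_{\rm free}\le C_{\rm pre}$. The *optimal load*, normalized as in [2], is $C/B$. Our lower bounds hold for every $F$. They also remain valid if the list of lost segments is withheld, although our scheme needs that list.

## III. Coded Data Rebalancing with Local Knowledge

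Fix $g\in[r-1]$. The scheme first locates $g$ holders and the new holder of every lost segment. It then applies the XOR exchange of [1], [2] within groups of $g+1$ nodes.

### A. Rebalancing scheme after node removal

> **Algorithm 1**
>
> *Discovery.* For $k=1,\dots,N$:
> 1. A lost segment is *active* if the answers given for it so far include fewer than $g$ "yes" answers, or include no "no" answer.
> 2. Each node considers the active segments in whose ordering it is $k$th, and answers for each whether it stores it. It encodes these answers jointly, with an optimal prefix code for their distribution given the public history.
>
> The *group* of a lost segment consists of its first $g$ holders and its new holder. Both are now public.
>
> *Delivery.* For each $(g+1)$-subset $\mathcal Q$ of $V$:
> 1. For each $v\in\mathcal Q$, concatenate the segments with group $\mathcal Q$ and new holder $v$.
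> 2. Pad these $g+1$ strings with zeros to the least common length that is divisible by $g$. Split the string for $v$ into equal parts $W^u_{\mathcal Q,v}$, for $u\in\mathcal Q\setminus v$.
> 3. Each $u\in\mathcal Q$ broadcasts $\bigoplus_{v\in\mathcal Q\setminus u}W^u_{\mathcal Q,v}$.

**Lemma 1.** *Algorithm 1 produces the prescribed target. In this target, the segments are again stored on independent uniform $r$-subsets of $V$.*

*Proof.* Every node of $\mathcal Q\setminus v$ stores the string for $v$. Hence $u$ can form its XOR, and $v$ can cancel every summand except $W^u_{\mathcal Q,v}$. All indices and lengths are public.

A lost segment has a uniform $m$-set of surviving holders and gains a uniform node outside this set. Any other segment already lies on a uniform $r$-subset of $V$. These choices are independent across segments. ∎

**Theorem 1.** *For all $2\le r\le K-1$ and $B\ge1$,*
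$$C_{\rm pre}\le\min_{1\le g\le r-1}\left(g\log\frac{eK}{r}+\frac Bg\right)+\log\frac{eK}{K-r+1}.$$

*Proof.* Discovery uses at most $N^2$ messages. The expected length of each exceeds its conditional entropy by at most one bit. By the chain rule, the total is at most $N^2$ plus the entropies of the answer strings of the lost segments.

An answer string is determined by the positions of the first $g$ holders and of the first non-holder. The position of the first holder, and each gap between successive holders, has mean $(N+1)/(m+1)=K/r$. The position of the first non-holder has mean $K/(K-r+1)$. A positive integer random variable with mean $\mu$ has entropy at most $\log(e\mu)$. This gives the two logarithmic terms.

For delivery, there are $M=(g+1)\binom N{g+1}$ pairs $(\mathcal Q,v)$. By symmetry, the number of segments assigned to each is binomial with mean $rF/(KM)$. The expected maximum over $v\in\mathcal Q$ exceeds this mean by $O(\sqrt F)$. The $M$ transmissions therefore have expected total length $(rF/K)(B/g)+O(\sqrt F)$. Let $F\to\infty$. ∎

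**Example 1.** Let $K=6$, $r=3$ and $g=2$, and consider three lost segments.

| Segment | Holders | Ordering | Answers | New holder |
|---|---|---|---|---|
| $W_1$ | 4, 5 | 1, 4, 2, 5, 3 | no, yes, no, yes | 1 |
| $W_2$ | 1, 5 | 5, 1, 4, 2, 3 | yes, yes, no | 4 |
| $W_3$ | 1, 4 | 4, 5, 1, 3, 2 | yes, no, yes | 5 |

All three have group $\{1,4,5\}$. Node 5 sends the XOR of a half of $W_1$ and a half of $W_2$. Nodes 4 and 1 act similarly on the remaining halves. For even $B$, delivery takes $3B/2$ bits.

### B. Optimality of the scheme

Define
$$\Phi=\min_{1\le g\le r-1}\left(g\ell+\frac Bg\right),$$
where $g$ ranges over the integers.

**Theorem 2.** *Let $K\to\infty$, with $r$ and $B$ allowed to depend on $K$, and suppose that $\log r=o(\log K)$.*

1. *If $B/\log r\to\infty$, then $C_{\rm pre}=(1+o(1))\Phi$.*
2. *If $B/\log K\to\infty$, then $C_{\rm free}=(1+o(1))\Phi$.*

*Proof.* The upper bounds follow from Theorem 1. The lower bounds are proved in Appendix B. ∎

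A value $g<r-1$ attains $\Phi$ when $g(g-1)\le B/\ell\le g(g+1)$. The full gain $r-1$ is optimal when $B/\ell\ge(r-1)(r-2)$.

The difficulty in the converse is that a general transcript has no separate discovery phase, and the same bits might serve both purposes. We therefore replace the storage of each node by a resampled version that produces the same transcript. Apart from a small set of segments given to everyone, a node keeps only about one segment for every $\ell$ bits that the transcript reveals about its list. A segment that keeps $a$ holders still needs about $B/a$ bits of delivery. An induction over the nodes shows that these two costs add.

## IV. Rebalancing with Short Segments

Theorem 2 does not cover bounded $B$, or free targets with $B=O(\log K)$. The next theorem covers both for fixed $r$.

**Theorem 3.** *Fix $r\ge2$ and $\beta\ge1$. There is $c=c(r,\beta)>0$ such that, for all sufficiently large $K$ and all $1\le B\le\beta\log K$,*
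$$C_{\rm free}\ge\frac B{r-1}+c\log K .$$

The proof is in Appendix C.

**Corollary 1.** *The following hold for both kinds of target as $K\to\infty$.*

1. *For fixed $r$, the optimal load tends to $1/(r-1)$ if and only if $B/\log K\to\infty$.*
2. *For fixed $r$ and $B=1$, the optimal load is $\Theta(\log K)$.*
3. *If $\log r=o(\log K)$, $B/\log K\to\infty$ and $r-1\ge\sqrt{B/\log K}$, the optimal load is $(2+o(1))\sqrt{(\log K)/B}$.*

*Proof.* For fixed $r$ and $B/\ell\to\infty$, we have $\Phi/B\to1/(r-1)$, and Theorem 2 applies. If $B/\ell$ does not tend to infinity, then $B\le\beta\ell$ along a subsequence for some $\beta$. There Theorem 3 gives load at least $1/(r-1)+c/\beta$.

Part 2 follows from Theorems 1 and 3. For part 3, $\Phi\ge2\sqrt{B\ell}$, and $g=\lfloor\sqrt{B/\ell}\rfloor$ attains this asymptotically. ∎

The following examples show that neither condition on $B$ in Theorem 2 can simply be dropped.

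**Example 2.** Let $B=1$ and fix $r$. First locate the prescribed new holders, at $O(1)$ bits per lost segment. Then scan each ordering with the question "do you store this segment with value 1?", stopping at the first "yes". The answers determine the value, and their entropy is at most $\frac12\ell+O(1)$. Hence $C_{\rm pre}\le\frac12\ell+O(1)$, whereas $\Phi=\ell+1$.

**Example 3.** Let $r=3$ with a free target, and run discovery with $g=1$. Each node pairs up the segments for which it is the located holder, and broadcasts the XOR of each pair. The other holder of each segment then decodes and stores the partner segment.

This fails only if the two other holders coincide, which has probability $1/(N-1)$. That node reports the pair in $O(\ell)$ bits. Such pairs, and the at most $N$ unpaired segments, are sent uncoded to the non-holders found during discovery. Hence $C_{\rm free}\le(1+o(1))(\ell+B/2)$. For $B\sim2\ell$ this is about $2\ell$, whereas $C_{\rm pre}\sim3\ell$.

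We do not determine the leading constants in the two ranges illustrated by these examples.

## Appendix A: Reduction and a General Lower Bound

Condition on the set of lost segments, relabelled $[n]$ with $n\ge1$. Condition also on the shared randomness, and on the placement and contents of all other segments. The scheme is now deterministic. Its inputs are the independent uniform contents $W=(W_i)_{i\in[n]}$ and the independent uniform holder sets $A=(A_i)_{i\in[n]}$, with $A_i\in\binom Vm$.

Node $v$ knows its *list* $L_v=\{i:v\in A_i\}$, and its input is $Y_v=(L_v,W_{L_v})$. The list contains each index independently with probability $p$.

The possible transcripts are prefix-free, so the transcript $X$ has expected length at least $H(X)$. It suffices to bound $H(X)/n$ uniformly over $n$ and over deterministic schemes.

Define $d=(d_i)_{i\in[n]}$ as follows.

- For the prescribed target, $d_i$ is the first node in the ordering of segment $i$. It is a constant, so $H(d)=0$.
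- For a free target, $d_i$ is the new holder. It is a function of $A$, and $H(d)\le n\ell$.

Put $P_v=\{i:d_i=v\}$. In both cases node $d_i$ ends up with $W_i$, so $W_{P_v}$ is a function of $(X,Y_v,d)$. Also $\mathbb P(d_i\in A_i)\le p$. For a free target, $(P_v,W_{P_v})$ is a function of $(X,Y_v)$ alone.

The dependence among the lists is measured by
$$T=\sum_vH(L_v)-H(A)=-n\log\mathbb P(\mathrm{Bin}(N,p)=m)\le\frac n2\log(8m).\tag{1}$$
The last step uses $\binom Nm\ge2^{Nh_b(p)}/\sqrt{8Np(1-p)}$ [12, Lemma 17.5.1].

Let $\Omega$ denote either $(X,d,W)$ or $(X,W)$, and set
$$\kappa_v=I(\Omega;L_v),\qquad\kappa=\sum_v\kappa_v,\qquad T_\Omega=\sum_vH(L_v|\Omega)-H(A|\Omega)\ge0 .$$
Since $W$ is independent of $A$, and $\Omega$ is a function of $(A,W)$, we have $I(\Omega;A)=H(\Omega|W)$. Therefore
$$\kappa-H(\Omega|W)=T-T_\Omega .\tag{2}$$

Call a family of random sets $J=(J_v)_{v\in V}$ a *surrogate* if, for each $v$, the pair $(\Omega,J_v)$ has the same law as $(\Omega,L_v)$. Write $Y'_v=(J_v,W_{J_v})$ and $S_i=\{v:i\in J_v\}$. A surrogate need not be a legal placement, since $|S_i|$ may differ from $m$.

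**Lemma 2.** *Almost surely, the scheme run on the inputs $(Y'_v)$ produces the transcript $X$. Every almost sure relation between $\Omega$ and $Y_v$, and in particular correct decoding by $v$, also holds between $\Omega$ and $Y'_v$.*

*Proof.* The second statement follows from the equality of laws. Apply it to the relation that each bit of $X$ sent by $v$ is the prescribed function of $Y_v$ and the earlier bits. The first statement then follows by induction along $X$. ∎

For the next lemma, take $\Omega=(X,d,W)$, a surrogate $J$, and a random set $R\subseteq[n]$. Let $\Theta$ be a function of $(R,W_R,d)$ such that each $(P_v,W_{P_v})$ is a function of $(\Theta,X,Y'_v)$. Put
$$\Gamma=(J,R,d),\qquad G_U=\big(\Theta,(Y'_v,P_v,W_{P_v})_{v\notin U}\big)\quad(U\subseteq V).$$
Let $f_j$ be the average of $H(X|G_U)$ over $|U|=j$. Let $u_j$ be the average of $H(P_v|Y'_v,G_U)$ over $|U|=j$ and $v\in U$. Call segment $i$ *good* if $i\notin R$, $S_i\ne\emptyset$ and $d_i\notin S_i$.

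**Lemma 3.** *For $1\le t<N$,*
$$H(X)\ge\frac Ntf_t+\sum_{j>t}u_j+\Big(1-\frac{t-1}{N-1}\Big)B\,\mathbb E\sum_{i\text{ good}}\frac1{|S_i|}-\frac Nt\big(nB-H(W|\Gamma)\big).$$

*Proof.* We first recall a standard property of interactive communication:
$$\sum_{v\in U}I(X;Y'_v|G_U)\ge H(X|G_U).\tag{3}$$
To see this, expand both sides by the chain rule along $X$, and fix a value of the earlier bits. If the next sender is outside $U$, its bit is determined by $G_U$. If the sender is $v\in U$, the conditional entropy of its bit equals the conditional information between that bit and $Y'_v$. All other terms on the left are nonnegative.

For $v\in U$, decodability gives
$$H(X|G_U)-H(X|G_{U\setminus v})=I(X;Y'_v|G_U)+H(P_v|Y'_v,G_U)+H(W_{P_v}|P_v,Y'_v,G_U).$$
Let $w_j$ be the average of the last term over $|U|=j$ and $v\in U$. Averaging and using (3), we obtain $f_j-f_{j-1}\ge f_j/j+u_j+w_j$. For $j\ge2$ this reads
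$$\frac{f_j}j\ge\frac{f_{j-1}}{j-1}+\frac{u_j+w_j}{j-1}.$$
Summing over $j>t$ gives
$$H(X)\ge f_N\ge\frac Ntf_t+\sum_{j>t}u_j+\sum_{j>t}\frac N{j-1}w_j .\tag{4}$$

To bound $w_j$, fix an order $v_1,\dots,v_N$ of $V$, and put
$$U_j=\{v_1,\dots,v_j\},\qquad E_j=\{i\notin R:\ d_i=v_j,\ S_i\subseteq U_{j-1}\}.$$
The sets $E_j$ are disjoint and are determined by $\Gamma$. The triple $(P_{v_j},Y'_{v_j},G_{U_j})$ is a function of $\Gamma$ and of the segments outside $E_1\cup\dots\cup E_j$. Hence
$$H(W_{P_{v_j}}|P_{v_j},Y'_{v_j},G_{U_j})\ge H\big(W_{E_j}\,\big|\,\Gamma,W_{[n]\setminus(E_1\cup\dots\cup E_j)}\big)=:B\,\mathbb E|E_j|-\xi_j ,$$
where $\xi_j\ge0$.

By the chain rule, the middle terms sum over $j$ to at least $H(W|\Gamma)-B(n-\sum_j\mathbb E|E_j|)$. Thus $\sum_j\xi_j\le nB-H(W|\Gamma)$. In (4), each $\xi_j$ has weight at most $N/t$.

Now average over a uniformly random order. A good segment with $|S_i|=a$ lies in $E_j$ with probability $\frac1N\binom{j-1}a/\binom{N-1}a$. Its total weight in (4) is
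$$\sum_{j=t+1}^N\frac{\binom{j-1}a}{(j-1)\binom{N-1}a}=\frac{\binom{N-1}a-\binom{t-1}a}{a\binom{N-1}a}\ge\frac1a\Big(1-\frac{t-1}{N-1}\Big).$$
This proves the lemma. ∎

We will also use the following inequality, proved in Appendix D:
$$\mathrm{kl}(q\|\theta)\ge(q-\theta)^2\log\frac1{e\theta}\qquad(0\le q\le1,\ 0<\theta<1).\tag{5}$$

## Appendix B: Converse for Theorem 2

Take $\Omega=(X,d,W)$. Fix $\varepsilon\in(0,1)$, and let $K$ be large enough that $\varepsilon>ep$. We construct a surrogate in three steps.

1. Let $R$ contain each $i\in[n]$ independently with probability $\varepsilon$, independently of $\Omega$.
2. Independently for each $v$, draw $\tilde L_v$ from the law of $L_v$ given $\Omega$. Put $Z_v=\tilde L_v\cup R$.
3. Independently for each $v$, draw $J_v$ from the law of $\tilde L_v$ given $(\Omega,Z_v)$.

Given $(\Omega,Z_v)$, the sets $J_v$ and $\tilde L_v$ are independent and identically distributed. In particular $J$ is a surrogate. The sets $J_v$ are mutually independent given $(\Omega,R)$, and $J_v\setminus R\subseteq J_v\cap\tilde L_v$.

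The average number of replicas per segment that remain outside $R$ is
$$\alpha=\frac1n\sum_v\mathbb E|J_v\setminus R|=\frac1n\,\mathbb E\sum_{i\notin R}|S_i|\le m .$$
The first claim shows that each such replica costs about $\ell$ bits.

**Claim 1.** $\displaystyle\kappa\ge n\Big(\alpha-\frac{mp}\varepsilon\Big)\log\frac\varepsilon{ep}$.

*Proof.* Given $Z_v$, the set $\tilde L_v$ contains each element of $Z_v$ independently with probability $\theta=p/(p+\varepsilon-p\varepsilon)\le p/\varepsilon$. Let $q_i=\mathbb P(i\in\tilde L_v|\Omega,Z_v)$. Since $\Omega\to\tilde L_v\to Z_v$ is a Markov chain,
$$\kappa_v\ge I(\Omega;\tilde L_v|Z_v)\ge\mathbb E\sum_{i\in Z_v}\mathrm{kl}(q_i\|\theta)\ge\log\frac\varepsilon{ep}\;\mathbb E\sum_{i\in Z_v}(q_i-\theta)^2 .$$
The second inequality uses the independence of the coordinates given $Z_v$, and the third uses (5).

For $i\in Z_v$ we have $\mathbb E(q_i|Z_v)=\theta$. Also $\theta\,\mathbb E|Z_v|=pn$. Hence the last expectation equals $\mathbb E|J_v\cap\tilde L_v|-\theta pn$. This is at least $\mathbb E|J_v\setminus R|-p^2n/\varepsilon$. Sum over $v$. ∎

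To apply Lemma 3, we need the surrogate lists to be nearly independent of the data and of each other. We measure the defect by
$$\Delta=\sum_vH(J_v|R)+nB-H(J,W|R,d).$$

**Claim 2.** $\displaystyle\Delta\le n\Big[(\alpha+1)\log\frac m\varepsilon+3\Big]+H(d)$.

*Proof.* By Lemma 2, $X$ is a function of $(J,W)$. Therefore
$$H(J,W|R,d)=H(J,\Omega|R,d)=nB+H(\Omega|W)-H(d)+\sum_vH(J_v|\Omega,R).$$
Since $R$ is independent of $\Omega$, we have $I(\Omega;J_v|R)=\kappa_v+\eta_v$, where
$$\eta_v=I(\Omega;R|J_v)=I(J_v;R|\Omega)-I(J_v;R).$$
Together with (2), this gives
$$\Delta=\kappa-H(\Omega|W)+H(d)+\sum_v\eta_v\le T+H(d)+\sum_v\eta_v .\tag{6}$$

Given $\Omega$, the variables $R\to Z_v\to J_v$ form a Markov chain. For a fixed set $L$, the relative entropy of the law of $L\cup R$ with respect to the law of $R$ is $|L|\log(1/\varepsilon)$. Hence
$$I(J_v;R|\Omega)\le I(J_v;Z_v|\Omega)=I(\tilde L_v;Z_v|\Omega)\le pn\log\frac1\varepsilon .$$

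Next let $\rho_{iv}=\mathbb P(i\notin R\mid i\in J_v)$. The coordinates of $R$ are independent, so
$$I(J_v;R)\ge\sum_iI(\mathbb 1_{i\in J_v};\mathbb 1_{i\in R})\ge p\sum_i\mathrm{kl}(1-\rho_{iv}\|\varepsilon)\ge p\sum_i\Big[(1-\rho_{iv})\log\frac1\varepsilon-h_b(\rho_{iv})\Big].$$
The average of $\rho_{iv}$ over all $(i,v)$ is $\alpha/m$. Subtracting the two estimates and using the concavity of $h_b$, we get
$$\sum_v\eta_v\le n\Big[\alpha\log\frac1\varepsilon+m\,h_b\Big(\frac\alpha m\Big)\Big]\le n\Big[\alpha\log\frac m\varepsilon+\log e\Big].$$
Here we used $h_b(x)\le x\log(e/x)$ and $\alpha\log(e/\alpha)\le\log e$. Substitute this bound and (1) into (6). ∎

**Claim 3.** *With $\Gamma=(J,R,d)$, the following hold.*

1. $H(W|\Gamma)\ge nB-\Delta$.
2. $H(X|W,R,d,J_{V\setminus U})\ge\sum_{v\in U}\kappa_v-\Delta$ *for every $U\subseteq V$.*
3. *The expected fraction $\gamma$ of good segments is at least $1-\varepsilon-p-\Delta/(nB)$.*

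*Proof.* Part 1 follows from $H(J|R,d)\le\sum_vH(J_v|R)$.

For part 2, subadditivity similarly gives
$$H(J_U|W,R,d,J_{V\setminus U})\ge\sum_{v\in U}H(J_v|R)-\Delta .$$
Conditioning further on $X$ reduces the left side to $\sum_{v\in U}H(J_v|\Omega,R)$. The reduction is thus at least $\sum_{v\in U}I(\Omega;J_v|R)-\Delta\ge\sum_{v\in U}\kappa_v-\Delta$. It is also at most the conditional entropy of $X$ in the statement.

For part 3, suppose that we know $\Gamma$ and the contents of the segments in $\bigcup_vJ_v$. By Lemma 2 we can compute $X$, then every $W_{P_v}$, and hence all of $W$. Thus $H(W|\Gamma)\le B\,\mathbb E|\bigcup_vJ_v|$. By part 1, the expected number of segments with $S_i=\emptyset$ is at most $\Delta/B$. Finally, $\mathbb P(i\in R)=\varepsilon$, and
$$\mathbb P(d_i\in S_i)=\sum_v\mathbb P(d_i=v,\ i\in L_v)\le p .\qquad∎$$

We now complete the proof. Fix $\delta_0\in(0,1)$, and put $t=\lfloor\delta_0N\rfloor$ and $\delta=t/N$. Apply Lemma 3 with $\Theta=(R,W_R,d)$. Since $G_U$ is a function of $(W,R,d,J_{V\setminus U})$, Claim 3 gives $f_t\ge\delta\kappa-\Delta$. Consequently
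$$\frac{H(X)}n\ge\frac\kappa n+(1-\delta)B\sigma-\frac{2\Delta}{\delta n},\qquad\text{where }\ \sigma=\frac1n\,\mathbb E\sum_{i\text{ good}}\frac1{|S_i|}.\tag{7}$$

Since $\log r=o(\ell)$, we have
$$mp=o(1),\qquad\log\frac\varepsilon{ep}=(1-o(1))\ell,\qquad\log\frac m\varepsilon=o(\ell).$$
In part 1 of the theorem, $H(d)=0$. In part 2, $H(d)/n\le\ell$, which is both $o(B)$ and $o(\Phi)$ because $\Phi\ge2\sqrt{B\ell}$. Using $\Phi\ge\ell$ and Claims 1 and 2, inequality (7) becomes
$$\frac{H(X)}n\ge(1-o(1))\,\alpha\ell+(1-\delta)B\sigma-o(\Phi).\tag{8}$$
All error terms here and below are uniform in $n$ and in the scheme.

If $\alpha\ell\ge2\Phi$, then (8) already gives the result. Otherwise $\alpha\le2(1+B/\ell)$, and Claim 2 yields
$$\frac\Delta{nB}\le\Big(\frac3B+\frac2\ell\Big)\log\frac m\varepsilon+\frac3B+\frac{H(d)}{nB}=o(1).$$
Hence $\gamma\ge1-\varepsilon-o(1)$.

Let $\bar a\ge1$ be the mean of $|S_i|$ for a uniformly chosen $i$, conditioned on $i$ being good. Then $\gamma\bar a\le\alpha\le m$. Let $\psi$ be the piecewise linear interpolation of $1/a$ at the positive integers. It is convex, and $\psi(x)\ge1/x$. By Jensen's inequality,
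$$\alpha\ell+B\sigma\ge\gamma\big(\bar a\ell+B\psi(\bar a)\big).$$
If $\bar a\le m$, the bracket is at least $\Phi$, because its minimum on $[1,m]$ is attained at an integer. If $\bar a>m$, the bracket is at least $m\ell+\gamma B/m\ge\gamma\Phi$. In either case (8) gives
$$\frac{H(X)}n\ge\big((1-\delta_0)(1-\varepsilon)^2-o(1)\big)\Phi .$$
Since $\varepsilon$ and $\delta_0$ are arbitrary, the converse follows. ∎

## Appendix C: Converse for Short Segments

Here $r$ is fixed and the target is free. The quantities $\kappa_v$, $\kappa$ and $T_\Omega$ refer to $\Omega=(X,W)$.

**Claim 4.** *There is $c_1=c_1(r)>0$ such that $\kappa\ge c_1n\ell$ for all sufficiently large $K$ and all $B\ge1$.*

*Proof.* Put $\Delta_0=\kappa-H(X|W)$, which equals $T-T_\Omega$ by (2). Define
$$q_{iv}=\mathbb P(v\in A_i|\Omega),\qquad\hat q_{iv}=\mathbb P(v\in A_i|\Omega,A_1,\dots,A_{i-1}),\qquad s=\frac1n\sum_{i,v}\mathbb E\,\hat q_{iv}^{\,2}.$$
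Both $q_{iv}$ and $\hat q_{iv}$ sum over $v$ to $m$. By Jensen's inequality, $\mathbb E\,q_{iv}^2\le\mathbb E\,\hat q_{iv}^{\,2}$. We bound $\Delta_0$ from both sides to show that $s$ cannot be small.

*Lower bound on $\Delta_0$.* Draw $J_v$ from the law of $L_v$ given $\Omega$, independently for each $v$. By Lemma 2,
$$H(W|J)=H(J,\Omega)-H(J)\ge nB+H(X|W)-\kappa=nB-\Delta_0 .$$
In particular $\Delta_0\ge0$.

On input $(X,Y'_v)$, node $v$ outputs a set $P'_v$ disjoint from $J_v$, together with the correct contents of these segments. Call $i$ *exposed* if it lies in some $P'_v$ but in no $J_v$. The lists $J$ and the contents of $\bigcup_vJ_v$ determine the exposed segments and their contents. Hence $H(W|J)\le B(n-\mathbb E\,\#\text{exposed})$, and so $\Delta_0\ge\mathbb E\,\#\text{exposed}$.

Let $o_{iv}=\mathbb P(i\in P_v|\Omega)$, so that $\sum_vo_{iv}=1$. Given $\Omega$, segment $i$ is exposed with probability
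$$\prod_v(1-q_{iv})-\prod_v(1-q_{iv}-o_{iv})\ge\Big(1-\prod_v(1-o_{iv})\Big)\prod_v(1-q_{iv})\ge\frac12\prod_v(1-q_{iv}).$$
If $q_{iv}\le\frac12$ for all $v$, the last product is at least $4^{-m}$. This condition fails with probability at most $4\sum_v\mathbb E\,q_{iv}^2$. Therefore
$$\Delta_0\ge n\,2^{-2m-1}(1-4s).\tag{9}$$

*Upper bound on $\Delta_0$.* Let $\pi=e^{-m}m^m/m!$. We use Le Cam's inequality [13]: a sum of independent Bernoulli variables with means $x_v$, where $\sum_vx_v=m$, equals $m$ with probability within $\sum_vx_v^2$ of $\pi$. By (1), this gives $T\le-n\log(\pi-mp)$ for large $K$.

By the chain rule, and since conditioning reduces entropy,
$$T_\Omega\ge\sum_i\Big[\sum_v\mathbb E\,h_b(\hat q_{iv})-H(A_i|\Omega,A_1,\dots,A_{i-1})\Big].$$
The $i$th term is the expected relative entropy of the conditional law of $A_i$ with respect to the product of its marginals. That law is supported on $m$-sets. Under the product, these sets have probability at most $\pi+\sum_v\hat q_{iv}^{\,2}$. So the relative entropy is at least $-\log(\pi+\sum_v\hat q_{iv}^{\,2})$, and Jensen's inequality gives $T_\Omega\ge-n\log(\pi+s)$. Hence
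$$\Delta_0\le n\log\frac{\pi+s}{\pi-mp}.\tag{10}$$

Since $mp\to0$, inequalities (9) and (10) force $s\ge s_0$ for large $K$, where $s_0>0$ depends only on $r$. Finally, by subadditivity and (5),
$$T+H(X|W)=nNh_b(p)-H(A|\Omega)\ge\sum_{i,v}\mathbb E\,\mathrm{kl}(\hat q_{iv}\|p)\ge n(s-mp)\log\frac1{ep}.$$
As $T=O(n)$ and $\kappa\ge H(X|W)$, the claim follows. ∎

*Proof of Theorem 3.* Apply Lemma 3 to the true lists $J_v=L_v$, with $R=\emptyset$ and $\Theta$ constant. Every segment is good, with $|S_i|=m$. Since $d$ is a function of $A$, we have $H(W|\Gamma)=nB$. Put
$$\delta_0=\min\Big(\frac12,\frac{c_1}{4\beta}\Big),\qquad t=\lfloor\delta_0N\rfloor,\qquad\delta=\frac tN,\qquad\Lambda=\sum_{j>t}u_j .$$
Using the lemma once with parameter $1$ and once with parameter $t$ gives
$$H(X)\ge\frac{nB}m+\Lambda,\qquad\qquad H(X)\ge\frac{f_t}\delta+(1-\delta)\frac{nB}m .\tag{11}$$

For $|U|=t$, we have
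$$H(X|G_U)\ge H(X|W,L_{V\setminus U})-H(P_{V\setminus U}|W,L_{V\setminus U}).$$
The first term on the right equals
$$H(L_U|W,L_{V\setminus U})-H(L_U|\Omega,L_{V\setminus U})\ge H(A)-\sum_{v\notin U}H(L_v)-\sum_{v\in U}H(L_v|\Omega)=\sum_{v\in U}\kappa_v-T .$$

For the second term, order the nodes so that $U=U_t$, and apply the chain rule in the order $v_N,\dots,v_{t+1}$. The conditioning in the step for $v_j$ determines $(Y_{v_j},G_{U_j})$. The second term is therefore at most $\sum_{j>t}H(P_{v_j}|Y_{v_j},G_{U_j})$. Averaging over all orders gives
$$f_t\ge\delta\kappa-T-\Lambda .$$

If $\Lambda\ge\delta c_1n\ell/2$, the first inequality in (11) proves the theorem, since $\delta\ge\delta_0/2$ for large $K$. Otherwise, the second inequality, Claim 4 and $B\le\beta\ell$ give
$$H(X)\ge\frac{nB}m+\frac{c_1n\ell}2-\frac T\delta-\delta\beta n\ell\ge\frac{nB}m+\frac{c_1n\ell}4-O(n).$$
The implied constant depends only on $r$ and $\beta$, so the theorem follows in this case as well. ∎

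## Appendix D: A Bound on Binary Relative Entropy

We prove (5) with natural logarithms. The function $x\mapsto\mathrm{kl}(x\|\theta)$ and its derivative vanish at $\theta$, and its second derivative is $1/(x(1-x))\ge1/x$. Since $\theta+y(q-\theta)\le\theta+y(1-\theta)$ for $y\in[0,1]$, Taylor's formula gives
$$\mathrm{kl}(q\|\theta)\ge(q-\theta)^2\int_0^1\frac{(1-y)\,dy}{\theta+y(1-\theta)}=(q-\theta)^2\,\frac{\ln(1/\theta)-1+\theta}{(1-\theta)^2}\ge(q-\theta)^2\ln\frac1{e\theta}.\qquad∎$$

## References

[1] P. Krishnan, V. Lalitha and L. Natarajan, "Coded data rebalancing: Fundamental limits and constructions," arXiv:2001.04939, 2020.

[2] K. V. Sushena Sree and P. Krishnan, "Coded data rebalancing for decentralized distributed databases," arXiv:2010.11935, 2020.

[3] A. Vaishya, A. Chandramouli, S. Kale and P. Krishnan, "Coded data rebalancing for distributed data storage systems with cyclic storage," arXiv:2205.06257, 2022.

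[4] S. Li, M. A. Maddah-Ali, Q. Yu and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[5] P. Krishnan, L. Natarajan and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459, 2020.

[6] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848, 2013.

[7] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca and A. G. Dimakis, "Finite-length analysis of caching-aided coded multicasting," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[8] D. T. H. Kao, M. A. Maddah-Ali and A. S. Avestimehr, "Blind index coding," arXiv:1504.06018, 2015.

[9] M. Braverman and R. Oshman, "On information complexity in the broadcast model," in *Proc. ACM PODC*, 2015.

[10] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv:2209.11347, 2022.

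[11] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, no. 3, 2021.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[13] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, no. 4, 1960.
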